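\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\xd}{x^\dagger}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp mesh conditions for projection methods\\ for severely ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimum-norm least-squares solutions of first-kind integral equations with exact data. The discretization uses piecewise polynomials of degree at most $r$ on quasi-uniform meshes, of width $h$ for the solution and $k$ for the data. The solution is defined on a Lipschitz domain with a corner, such as an interval or a polytope. The kernel is analytic and obeys a matching stability estimate, which we verify for Gaussian deconvolution, the finite Laplace and Fourier transforms, and the one-dimensional Cauchy and Poisson kernels.

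We prove that the method converges for all exact solutions if and only if $h=O(k^2)$. For individual solutions we find a second threshold, of order $k^2|\log k|$. In particular, for comparable meshes or undiscretized data, the discrete solutions grow at least like $e^{c/h}$ for every exact solution that is analytic on the closed domain and is not a polynomial of degree at most $r$. We also treat operators linked to a monotone radial Fourier multiplier, and we show that a graded mesh restores convergence for one-dimensional Gaussian deconvolution with data on the whole line.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded injective linear operator between Hilbert spaces. We want to recover $\xd$ from the exact data $y=A\xd$. Let $X_n\subset X$ and $Y_m\subset Y$ be finite-dimensional subspaces with orthogonal projectors $P_n$ and $Q_m$. The general projection method, as studied by Kindermann \cite{Ki}, is given by
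\begin{equation}\label{method}
A_{n,m}:=Q_mAP_n,\qquad S_{n,m}:=A_{n,m}^\dagger A,\qquad x_{n,m}:=S_{n,m}\xd .
\end{equation}
Thus $x_{n,m}$ has least norm among the minimizers of $\|Q_mA(\xd-u)\|$ over $u\in X_n$. We admit $m=\infty$ with $Q_\infty=I$. This is the projected least-squares method, for which we write $A_n,S_n,x_n$.

A \emph{path} is a sequence of index pairs $(n,m)$ along which both indices tend to infinity, the value $m=\infty$ being allowed. Following \cite{Ki}, we distinguish two questions.
\begin{itemize}
\item {\bf Global convergence.} Along which paths does $x_{n,m}\to\xd$ hold for all $\xd\in X$?
\item {\bf Local convergence.} Along which paths does it hold for a given $\xd$?
\end{itemize}
Abstract equivalent conditions are known for both properties. They involve the norms of $S_{n,m}$ or $x_{n,m}$, however, and do not tell us what happens when a classical severely ill-posed equation is discretized by ordinary finite elements. The purpose of this paper is to decide this.

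Let $X=L^2(\Omega)$, where $\Omega$ is an interval, a polytope, or another bounded Lipschitz domain with a corner. Let $X_n$ and $Y_m$ be finite element spaces of degree at most $r$ on arbitrary quasi-uniform meshes of widths $h=h_n$ and $k=k_m$, with $k_\infty=0$ (Assumption~\ref{assD}). Let $A$ have an analytic kernel and satisfy a matching stability estimate (Assumption~\ref{assK}). Our main results, Theorems~\ref{thglobal} and~\ref{thlocal}, give the following picture.
\begin{enumerate}
\item For small $k$ and $h\le ck$ we have
\[ c\exp(ch/k^2)\le 1+\|A_{n,m}^\dagger A\|\le C\exp(Ch/k^2). \]
Global convergence holds along a path if and only if $h=O(k^2)$.
\item If $h=o(k^2|\log k|)$, the method still converges for every $\xd$ that has some positive Sobolev smoothness and is approximated by the spaces $X_n$ at an algebraic rate.
\item If $k^2|\log k|=o(h)$, then $\|x_{n,m}\|\to\infty$ for \emph{every} $\xd$ that is analytic near $\overline\Omega$ and is not a polynomial of degree at most $r$.
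\end{enumerate}
The third case contains the Galerkin method on comparable meshes and the projected least-squares method. For instance, discretize
\[ \int_0^1e^{-(s-t)^2}x(t)\,dt=y(s),\quad 0<s<1,\qquad \xd(t)=t, \]
by step functions on $n$ equal cells. Then both $\|x_{n,n}\|$ and $\|x_n\|$ exceed $e^{cn}$ for large $n$, with exact data and in exact arithmetic.

The cause is a boundary effect. Minimizing the residual makes the Fourier transform of the error exponentially small on a large ball. Since the error is supported in a cone, analytic continuation shows that it is either very large in norm or very small on the cell at the corner. A polynomial of degree $r$ cannot be that close to $\xd$ on this cell.

Section~\ref{sec2} reviews earlier work and provides the lemmas. Section~\ref{sec3} contains the convergence results, including a version for operators of arbitrary smoothing order. Section~\ref{sec4} verifies the assumptions for classical kernels and shows by examples that two of them cannot be omitted. Section~\ref{sec5} is a short conclusion.

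\section{Known and preliminary results}\label{sec2}
\subsection{A review of known results}
The operator $S_{n,m}$ is an oblique projection onto $R(A_{n,m}^*)=P_nA^*Y_m$; see \cite{Ki}. Consequently,
\begin{equation}\label{quasiopt}
\|\xd-x_{n,m}\|\le(1+\|S_{n,m}\|)\big(\|(I-P_n)\xd\|+\dist(\xd,A^*Y_m)\big),
\end{equation}
where the last distance is zero for $m=\infty$. Global convergence is equivalent to the uniform boundedness of $S_{n,m}$ \cite{Du,Ki}. Kindermann expressed this through angles between subspaces and through the condition of Vainikko and H\"amarik \cite{VH}. Local convergence is equivalent to $\limsup\|x_{n,m}\|\le\|\xd\|$ \cite{GN,Ki}.

The standard sufficient condition is due to Natterer \cite{Na}. It requires a constant $M$ such that for all $n$ and all $x\in X$ there is a $u\in X_n$ with
\begin{equation}\label{natterer}
\|x-u\|+\|A_n^\dagger\|\,\|A(x-u)\|\le M\|x\| .
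\end{equation}
Since $S_nx=u+A_n^\dagger A(x-u)$, this implies $\|S_n\|\le1+M$. It can be checked for finite elements and operators of finite smoothing order. For extensions see \cite{HKKR,MS}, and for positive results on certain severely ill-posed problems see \cite{BP}.

Seidman \cite{Se} showed that $x_n$ can be unbounded, and Spies and Temperini \cite{ST} that it can diverge arbitrarily fast. These examples, and those of Du and Neubauer discussed in \cite{Ki}, use specially constructed operators and solutions. Aspri, Korolev and Scherzer \cite{AKS} observed that the solution in Seidman's example has to violate a source condition.

The closest analogues of our results come from approximation theory. Coppersmith and Rivlin \cite{CR} proved that the largest maximum norm of a polynomial of degree $m\le n$ that is bounded by one at $n+1$ equispaced points lies between $e^{cm^2/n}$ and $e^{Cm^2/n}$. This underlies the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{PTK}; see also \cite{AHS,APS}, and \cite{Wi} for equidistant quadrature. A Runge phenomenon for interpolation by Gaussians is analyzed in \cite{PD}. The use of unequal discretization levels for ill-posed problems is studied in \cite{AHHT}. Theorem~\ref{thglobal} may be read as a Coppersmith--Rivlin theorem for \eqref{method} in any dimension. Theorem~\ref{thlocal} differs from a worst-case bound in that it applies to each prescribed solution.

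\subsection{Assumptions and notation}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $X=L^2(\Omega)$. Elements of $X$ are extended by zero, and
\[ \hat x(\xi):=(2\pi)^{-d/2}\int x(t)e^{i\xi\cdot t}\,dt . \]
Balls are closed, $B_\sigma$ is the ball of radius $\sigma$ about $0$, and $\lambda B$ is the concentric dilate of a ball $B$. We write $\Pol_p$ for the polynomials of total degree at most $p$, $\Pi_Z$ for the orthogonal projector onto $Z$, and $\nabla^pv$ for the tensor of all derivatives of order $p$, with its Euclidean norm. The letters $c,C$ denote changing positive constants that depend only on the fixed data. Subscripts such as $c_l$ indicate further dependence.

Throughout, we assume that $\Omega$ has a \emph{corner} $t_0\in\partial\Omega$. This means that some invertible affine map sends $t_0$ to $0$ and $\Omega$ into $(0,\infty)^d$. If $\Omega$ is a polytope, every vertex of its convex hull is a corner.

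\begin{assumption}\label{assD}
There are $\rho\in(0,1)$, an integer $r\ge0$, a decreasing null sequence $h_n$, and for each $n$ a finite partition of $\Omega$ into cells, such that:
\begin{itemize}
\item[(D1)] Each cell $T$ has diameter at most $h_n$, contains a ball of radius $\rho h_n$, and satisfies $|T\triangle(T+z)|\le\rho^{-1}h_n^{d-1}|z|$ for $z\in\R^d$.
\item[(D2)] The elements of $X_n$ belong to $\Pol_r$ on each cell. Every ball of radius $h_n/\rho$ in $\Omega$ contains the support of a nonzero nonnegative element of $X_n$.
\item[(D3)] $P_nx\to x$ for all $x\in X$.
\end{itemize}
\end{assumption}
This covers step functions, continuous and discontinuous Lagrange elements, and splines on quasi-uniform meshes. The spaces need not be nested. We abbreviate $h=h_n$.

Our divergence results concern functions $x\in X$ such that, for some integer $l>r$,
\begin{equation}\label{jet}
x\text{ agrees in $\Omega$ near $t_0$ with a $C^{l+1}$ function, and }\nabla^lx(t_0)\ne0 .
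\end{equation}
Every function that is analytic near $\overline\Omega$ and is not in $\Pol_r$ satisfies \eqref{jet} for some~$l$.

\subsection{Preliminary lemmas}
The first lemma is a form of an inequality of Madych and Nelson \cite{MN}.

\begin{lemma}\label{lemnorm}
Let $B$ be a ball of radius $R$, let $p\ge1$, and let $Z\subset B$ meet every ball of radius $R/(120p)$ contained in $B$. Then
\[ \max_{\lambda B}|q|\le2(11\lambda)^p\sup_Z|q|\qquad\text{for all }q\in\Pol_p,\ \lambda\ge1 . \]
\end{lemma}
\begin{proof}
We may take $B=B_1$. Chebyshev's inequality on lines through the center gives $\max_{\lambda B'}|q|\le(2\lambda)^p\max_{B'}|q|$ for every ball $B'$. Put $g=(1-|t|^2)^pq$, and let $|g|$ attain its maximum $M$ over $B$ at $t^*$. Then
\[ M\ge(3/4)^p\max_{B_{1/2}}|q|\ge(3/16)^p\max_B|q| . \]
For $q\ne0$ this forces $1-|t^*|^2\ge3/16$, so $|t^*|<0.91$. Bernstein's inequality at the midpoint of segments of length $1/10$ bounds the directional derivatives of $g$ on $B_{0.95}$ by $60pM$. A point $z\in Z$ with $|z-t^*|\le1/(120p)$ therefore satisfies $|q(z)|\ge|g(z)|\ge M/2$. Hence $\max_B|q|\le2(16/3)^p\sup_Z|q|$, and Chebyshev's inequality finishes the proof.
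\end{proof}

Next we show that trial functions of fixed degree can match moments of any order $p\le c/h$ at a cost $C^p$. Local polynomial reproduction is used in a similar way for sampling inequalities; cf.\ \cite{MN,RZ}.

\begin{lemma}\label{lemapp}
There are $c_0,C_0>0$ with the following property. Let $1\le p\le c_0/h$ be an integer and $\Omega_p:=\Omega+B_{C_0ph}$. For each $x\in X$ there is a $u\in X_n$ such that
\begin{equation}\label{app}
\|u\|\le C^p\|x\|,\qquad|(x-u,v)|\le(Ch)^p\|x\|\,\|\nabla^pv\|_{L^2(\Omega_p)}
\end{equation}
for all $v$ that are smooth on $\Omega_p$. For such $v$ we also have
\begin{equation}\label{samp}
\|v\|_{L^2(\Omega)}\le C^p\|P_nv\|+(Ch)^p\|\nabla^pv\|_{L^2(\Omega_p)} .
\end{equation}
\end{lemma}
\begin{proof}
Put $R=120ph/\rho$. If $c_0$ is small, the cone condition provides for each cell $T$ a ball $B^T\subset\Omega$ of radius $R$ with $T\subset\Lambda B^T$, where $\Lambda$ is fixed. In every ball of radius $h/\rho$ in $B^T$ choose by (D2) a function $0\le\varphi\in X_n$ with $\int\varphi=1$. Let $U_T$ be the span of these functions. Equivalence of norms on $\Pol_r$ and (D1) give $\|\varphi\|\le Ch^{-d/2}$.

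For real $q\in\Pol_p$, each of the small balls contains a point $z$ with $q(z)=(q,\varphi)$. Lemma~\ref{lemnorm} yields
\[ \sup_T|q|\le C^ph^{-d/2}\|\Pi_{U_T}q\| , \]
and this extends to complex $q$ by taking real and imaginary parts. Hence $|(x1_T,q)|\le C^p\|x1_T\|\,\|\Pi_{U_T}q\|$. By the Riesz representation theorem there is a $u_T\in U_T$ with
\[ \|u_T\|\le C^p\|x1_T\|,\qquad x1_T-u_T\perp\Pol_p . \]

Let $B=\Lambda B^T$, and let $q_z$ be the Taylor polynomial of $v$ of degree $p-1$ at $z\in B$. For $t\in B$,
\[ |v(t)-q_z(t)|\le\frac{(2\Lambda R)^p}{(p-1)!}\int_0^1(1-s)^{p-1}|\nabla^pv(st+(1-s)z)|\,ds . \]
We average over $z$ as in \cite{DS}: take the norm in $L^2(B\times B,dt\,dz/|B|)$, and substitute in the variable $t$ for $s\ge1/2$ and in $z$ otherwise. For some $z$ this gives
\[ \|v-q_z\|_{L^2(B)}\le2^{d/2}\frac{(2\Lambda R)^p}{p!}\|\nabla^pv\|_{L^2(B)}\le(Ch)^p\|\nabla^pv\|_{L^2(B)} . \]
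Thus $|(x1_T-u_T,v)|\le(Ch)^p\|x1_T\|\,\|\nabla^pv\|_{L^2(\Lambda B^T)}$. No point lies in more than $Cp^d$ of the balls $\Lambda B^T$. Summation and the Cauchy--Schwarz inequality give \eqref{app} for $u=\sum_Tu_T$. Finally, \eqref{samp} follows from $(x,v)=(u,P_nv)+(x-u,v)$.
\end{proof}

\begin{lemma}\label{leminv}
Let $w=1$ or $w(t)=e^{-(t_1+\dots+t_d)/h}$. For each $l\ge0$ there is a $K\ge1$, independent of $n$, such that
\[ \|wu\|\le2\|\widehat{wu}\|_{L^2(B_{K/h})} \]
for all $u\in X$ that belong to $\Pol_l$ on each cell.
\end{lemma}
\begin{proof}
Let $g=wu$. The natural smooth extension $\tilde g$ of $g|_T$ satisfies $|\tilde g|+h|\nabla\tilde g|\le C_lh^{-d/2}\|g1_T\|$ on $T+B_h$. By (D1) and the bounded overlap of these sets,
\[ \int|e^{i\xi\cdot z}-1|^2|\hat g(\xi)|^2d\xi=\|g(\cdot+z)-g\|^2\le C_l\frac{|z|}h\|g\|^2,\qquad|z|\le h . \]
For $|\xi|\ge K/h$, the mean of $|e^{i\xi\cdot z}-1|^2$ over $z\in B_{h/K}$ is at least $c$. Hence the integral of $|\hat g|^2$ over $|\xi|\ge K/h$ is at most $C_lK^{-1}\|g\|^2$. It remains to take $K$ large.
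\end{proof}

The next two lemmas propagate smallness of a Fourier transform. The first uses that $\Omega$ is bounded, and the second that it lies in a cone.

\begin{lemma}\label{lemext}
Let $B$ be a ball of radius $R$, let $\lambda\ge1$, and let $p\ge1$ be an integer. For all $f\in X$,
\[ \|\hat f\|_{L^2(\lambda B)}\le\lambda^{d/2}(C\lambda)^p\|\hat f\|_{L^2(B)}+(\lambda R)^{d/2}(C\lambda R/p)^p\|f\| . \]
\end{lemma}
\begin{proof}
Let $q$ be the Taylor polynomial of $\hat f$ of degree $p-1$ at the center $\xi_0$ of $B$. Then $|\hat f(\xi)-q(\xi)|\le(C|\xi-\xi_0|/p)^p\|f\|$ for real $\xi$. Lemma~\ref{lemnorm} applies to the set $Z$ of points of $B$ where $|q|^2\le(120p)^d|B|^{-1}\|q\|_{L^2(B)}^2$. It gives $\|q\|_{L^2(\lambda B)}\le\lambda^{d/2}(C\lambda)^p\|q\|_{L^2(B)}$. The triangle inequality on $B$ and on $\lambda B$ now yields the claim.
\end{proof}

\begin{lemma}\label{lemcone}
Let $f\in L^2(\R^d)$ vanish outside $(0,\infty)^d$, with $\|f\|\le1$ and $\|\hat f\|_{L^2([-\sigma,\sigma]^d)}\le\eps$, where $\sigma>0$ and $0<\eps\le1$. Let $K\ge1$, $\tau\ge2\sigma$ and $w(t)=e^{-\tau(t_1+\dots+t_d)}$. Then
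\[ \|\widehat{wf}\|_{L^2(B_{K\tau})}\le C_K\,\eps^{c_K\sigma/\tau} . \]
\end{lemma}
\begin{proof}
By dilation we may take $\sigma=1$. The function $\hat f$ extends holomorphically to the product of the upper half-planes, where
\begin{equation}\label{trivial}
|\hat f(z)|\le\prod_j(\im z_j)^{-1/2} .
\end{equation}

We first show that $\hat f$ is small on $D^d$, where $D=[-1,1]+i[1,2]$. For $z\in D$, the Poisson kernel $\mathcal P_z$ is at most $1/\pi$ and has mass at least $1/4$ on $[-1,1]$. Let $\chi=\eps^{-2}$ on $[-1,1]$ and $\chi=1$ elsewhere. For $g$ in the Hardy space $H^2$ of the upper half-plane we have $\log|g(z)|\le\int\mathcal P_z\log|g|$. Jensen's inequality then gives
\[ \eps^{-1/2}|g(z)|^2\le\exp\int\mathcal P_z\log(\chi|g|^2)\le\frac1\pi\int\chi|g|^2 . \]
Apply this in the first variable of $\hat f$ and integrate the other variables over $[-1,1]^{d-1}$. We obtain $\|\hat f(z_1,\cdot)\|_{L^2([-1,1]^{d-1})}\le\eps^{1/4}$ for $z_1\in D$. Moreover, $\hat f(z_1,\cdot)$ is the Fourier transform of a function on $(0,\infty)^{d-1}$ of norm at most one. By induction,
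\begin{equation}\label{smallD}
|\hat f|\le\eps^{4^{-d}}\quad\text{on }D^d .
\end{equation}

Now fix $\xi\in B_{K\tau}$. Put $\eta_j=\xi_j+i(\tau-1)$, write $i/\eta_j=\alpha_j+i\beta_j$ with real $\alpha_j,\beta_j$, and define
\[ \phi_j(\zeta)=\frac{\zeta}{\alpha_j+\beta_j\zeta},\qquad F(\zeta)=\hat f\big(i+\phi_1(\zeta),\dots,i+\phi_d(\zeta)\big),\qquad|\zeta-i|\le1 . \]
Here $\alpha_j=(\tau-1)/|\eta_j|^2\ge1/(4K^2\tau)$ and $|\beta_j|\le1$. Since $|\alpha_j+\beta_j\zeta|\le3/|\eta_j|$, we have
\[ \im\phi_j(\zeta)=\frac{\alpha_j\im\zeta}{|\alpha_j+\beta_j\zeta|^2}\ge\frac{\tau\im\zeta}{18} . \]
Thus $F$ is holomorphic near the closed disc, and $|F(\zeta)|\le M(\zeta):=(\tau\im\zeta/18)^{-d/2}$ by \eqref{trivial}. On the boundary arc where $|\zeta|\le1/(8K^2\tau)$ we have $|\phi_j|\le1$ and $M\ge1$. There \eqref{smallD} gives $|F|\le\eps^{4^{-d}}M$. This arc has length at least $1/(4K^2\tau)$, and $\log\im\zeta$ is integrable on the circle. The mean value inequality for $\log|F|$ therefore yields
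\[ |\widehat{wf}(\xi)|=|F(i)|\le C\tau^{-d/2}\eps^{c_K/\tau} . \]
Integration over $B_{K\tau}$ completes the proof.
\end{proof}

All our lower bounds come from the following proposition, which does not involve the operator $A$.

\begin{proposition}\label{propcorner}
Let $0<\sigma\le1/h$ and $N\ge0$. For $x\in X$ and $u\in X_n$ consider the condition
\begin{equation}\label{small}
\|\hat x-\hat u\|_{L^2(B_\sigma)}\le2e^{-N}(\|x\|+\|u\|) .
\end{equation}
\begin{itemize}
\item[(a)] There is a unit vector $g_n\in X$, independent of $\sigma$, $N$ and $u$, such that \eqref{small} with $x=g_n$ implies $1+\|u\|\ge c\exp(cN\sigma h)$.
\item[(b)] If $x$ satisfies \eqref{jet} and $h$ is below a bound depending on $x$, then \eqref{small} implies $1+\|u\|\ge c_xh^{l+d/2}\exp(c_lN\sigma h)$.
\end{itemize}
\end{proposition}
\begin{proof}
After an affine change of variables that does not increase distances, we have $t_0=0$ and $\Omega\subset(0,\infty)^d$. Condition (D1) persists with another $\rho$. Condition \eqref{small} persists, with another constant factor, on a cube $[-c\sigma,c\sigma]^d$ with $c\le1/2$. Let $w=e^{-(t_1+\dots+t_d)/h}$, and take $K$ from Lemma~\ref{leminv}, with $l=r+1$ in case (a). Lemma~\ref{lemcone} with $\tau=1/h$ gives
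\begin{equation}\label{upperw}
\|\widehat{w(x-u)}\|_{L^2(B_{K/h})}\le C_l\exp(-c_lN\sigma h)(\|x\|+\|u\|) .
\end{equation}
Let $T$ be a cell with $0\in\overline T$. On $T$ we have $w\ge c$.

For (a), let $g_n=q1_T$, where $q\in\Pol_{r+1}$ is normalized and orthogonal to $\Pol_r$ in $L^2(T)$. Then $\|w(g_n-u)\|\ge c$. By Lemma~\ref{leminv}, the left side of \eqref{upperw} is at least $c/2$.

For (b), let $q$ be the Taylor polynomial of $x$ of degree $l$ at $0$. Since $w\le e^{-|t|/h}$ on $\Omega$, we have $\|w(x-q)\|_{L^2(\Omega)}\le C_xh^{l+1+d/2}$. On $T$, the derivative $\nabla^l(q-u)$ is the nonzero constant $\nabla^lx(0)$. Scaling on the ball inscribed in $T$ gives $\|w(q-u)\|_{L^2(\Omega)}\ge c_xh^{l+d/2}$. By Lemma~\ref{leminv} applied to $q-u$, the left side of \eqref{upperw} is at least
\[ \tfrac12c_xh^{l+d/2}-C_xh^{l+1+d/2} . \]
This proves (b) for small $h$.
\end{proof}

\section{Convergence results}\label{sec3}
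In Sections~\ref{secglobal} and~\ref{seclocal}, let $Y=L^2(\Sigma)$ with a bounded Lipschitz domain $\Sigma\subset\R^d$, and let
\[ Ax(s)=\int_\Omega G(s,t)x(t)\,dt . \]
The spaces $Y_m$ satisfy Assumption~\ref{assD} on $\Sigma$ with mesh widths $k=k_m$. Lemmas~\ref{lemapp} and~\ref{leminv} do not use the corner, so they apply on $\Sigma$ as well. We put $H=\max\{h,k\}$. For $m=\infty$, both $k$ and $k^2|\log k|$ are read as $0$.

\begin{assumption}\label{assK}
There is an $a\in[0,1)$ such that, with $\omega(N):=N(1+a\log N)$:
\begin{itemize}
\item[(K1)] On a neighborhood of $\overline\Sigma\times\overline\Omega$, all derivatives of $G$ of order $p$ are bounded by $C^{p+1}p^{(1-a)p}$, for every $p\ge0$.
\item[(K2)] For all $N\ge1$, $x\in X$ and $y\in Y$,
\begin{align*}
\|\hat x\|_{L^2(B_N)}&\le e^{C\omega(N)}\|Ax\|+e^{-N}\|x\|,\\
\|\hat y\|_{L^2(B_N)}&\le e^{C\omega(N)}\|A^*y\|+e^{-N}\|y\| .
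\end{align*}
\end{itemize}
\end{assumption}
For $a=0$, (K1) means that $G$ is analytic. Entire kernels of finite order satisfy it with some $a>0$. Condition (K2) says that frequencies up to $N$ can be recovered at a cost that matches this smoothness; it implies injectivity. Examples are given in Proposition~\ref{propex}. We often use that $\omega(\theta N)\le\theta\omega(N)$ for $1/N\le\theta\le1$.

\subsection{Conditions for global convergence}\label{secglobal}
\begin{lemma}\label{lemres}
Let Assumptions~\ref{assD} and~\ref{assK} hold. For small $H$ there is an $N\in[c/H,1/H]$ such that \eqref{small} holds with $\sigma=N$ for all $x\in X$ and $u=S_{n,m}x$. Moreover, for small $k>0$,
\begin{equation}\label{dist}
\dist(x,A^*Y_m)\le2e^{-c/k}\|x\|+\|\hat x\|_{L^2(\R^d\setminus B_{c/k})} .
\end{equation}
\end{lemma}
\begin{proof}
By (K1) we have, for $p\ge1$ and on fixed neighborhoods of $\overline\Omega$ and $\overline\Sigma$,
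\begin{equation}\label{deriv}
|\nabla^pA^*y|\le(Cp^{1-a})^p\|y\|,\qquad|\nabla^pAx|\le(Cp^{1-a})^p\|x\| .
\end{equation}
If $\theta$ is a small constant, then $(CHp^{1-a})^p\le e^{-\omega(p)}$ for all $1\le p\le\theta/H$. Take $p=\lfloor\theta/H\rfloor$ and $f=x-S_{n,m}x$. The minimizing property of $S_{n,m}x$ and \eqref{app}, with $v=A^*y$ and arbitrary $y$, give
\[ \|Q_mAf\|\le\inf_{u\in X_n}\|A(x-u)\|\le e^{-\omega(p)}\|x\| . \]
Now apply \eqref{samp} on $\Sigma$ to $Af$, with the order $p'=\lfloor\theta'p\rfloor$. For a small constant $\theta'$,
\[ \|Af\|\le C^{p'}e^{-\omega(p)}\|x\|+e^{-\omega(p')}\|f\|\le e^{-\omega(p')}(\|x\|+\|f\|) . \]
The resulting bound is trivially true for $m=\infty$. Finally, use (K2) with $N=\theta''p'$ and a small constant $\theta''$. We obtain
\[ \|\hat f\|_{L^2(B_N)}\le e^{-N}\big(\tfrac12\|x\|+\tfrac32\|f\|\big), \]
which implies \eqref{small}.

For \eqref{dist}, let $f$ instead be the component of $x$ orthogonal to $A^*Y_m$, so that $Q_mAf=0$. The last two steps, with $k$ in place of $H$, give $\|\hat f\|_{L^2(B_N)}\le2e^{-N}\|f\|$ for some $N\ge c/k$. It remains to split the integral $\|f\|^2=(\hat f,\hat x)$ at $|\xi|=N$.
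\end{proof}

\begin{theorem}\label{thglobal}
Let $\Omega$ have a corner and let Assumptions~\ref{assD} and~\ref{assK} hold. For small $H=\max\{h_n,k_m\}$ we have
\begin{align}
1+\|A_{n,m}^\dagger A\|&\ge c\exp(ch_n/H^2),\label{lower}\\
\|A_{n,m}^\dagger A\|&\le C\exp(Ch_n/k_m^2)\qquad\text{if }h_n\le ck_m .\label{upper}
\end{align}
Along any path,
\[ x_{n,m}\to\xd\ \text{ for all }\xd\in X\quad\Longleftrightarrow\quad h_n=O(k_m^2) . \]
\end{theorem}
\begin{proof}
Inequality \eqref{lower} follows from Lemma~\ref{lemres} and Proposition~\ref{propcorner}(a).

For \eqref{upper}, let $y\in Y_m$ and $v=A^*y$. Lemma~\ref{leminv} on $\Sigma$ and (K2) with $N=K/k$ give, for small $k$,
\begin{equation}\label{invY}
\|y\|\le e^{C\omega(1/k)}\|v\| .
\end{equation}
By \eqref{deriv}, there is a fixed $\delta>0$ such that the Taylor series of $v$ at $t\in\Omega$ defines $v(t+z)$ for $z\in\C^d$ with $|z|\le\delta$, and its terms of order $j\ge1$ contribute at most $Ce^{-\omega(j)}\|y\|$. By \eqref{invY}, the terms of order at least $M=\lceil C_1/k\rceil$ contribute at most $C\|v\|$ in total, if the constant $C_1$ is large.

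We claim that
\begin{equation}\label{shift}
\|v(\cdot+z)\|_{L^2(\Omega)}\le C\exp\big(C\sqrt{|z|}/k\big)\|v\|,\qquad z\in\C^d,\ |z|\le\delta .
\end{equation}
As a Lipschitz domain, $\Omega$ is a finite union of measurable sets $U$ for each of which $U+E\subset\Omega$, with some nondegenerate parallelepiped $E\subset B_\delta$ having a vertex at $0$. For a unit vector $\varphi\in L^2(U)$ put $F(z)=(v(\cdot+z),\varphi)_{L^2(U)}$. Then $|F|\le\|v\|$ on $E$. For $|z|\le\delta$, the function $F$ differs by at most $C\|v\|$ from a polynomial of degree less than $M$. By Bernstein's lemma, a univariate polynomial of degree at most $M$ that is bounded by one on $[0,1]$ is bounded by $\exp(4M\sqrt{|\zeta|})$ at $\zeta\in\C$. We apply this in each of the coordinates given by the edges of $E$. Taking the supremum over $\varphi$ and summing over $U$ proves \eqref{shift}.

Let $L\ge1$, and let $p\ge1$ be an integer such that $Lph$ is below a small fixed constant. Put $\eta=C_0ph$. For $t\in\Omega_p$, the cone condition shows that the set of $z\in B_{2\eta}$ with $t-z\in\Omega$ has measure at least $c\eta^d$. Averaging over $z$ gives
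\[ \|\nabla^pv\|_{L^2(\Omega_p)}\le C\sup_{z\in B_{2\eta}}\|\nabla^pv(\cdot+z)\|_{L^2(\Omega)} . \]
We bound the right side by Cauchy's estimate on polydiscs of radius $Lph$, using \eqref{shift}. Inserting the result in \eqref{samp} yields
\[ \|v\|\le C^p\|P_nv\|+(C/L)^p\exp\big(C\sqrt{Lph}/k\big)\|v\| , \]
with $C$ independent of $L$. Choose $p=\lceil Lh/k^2\rceil$, so that $\sqrt{Lph}/k\le p$. Then fix $L$ so large that the last term is at most $\|v\|/2$. Since $ph\le h+L(h/k)^2$, this choice of $p$ is admissible for $h\le ck$. We have shown that
\begin{equation}\label{angle}
\|A^*y\|\le C\exp(Ch/k^2)\|P_nA^*y\|\qquad\text{for all }y\in Y_m .
\end{equation}
Given $x\in X$, take $y=(A_{n,m}^*)^\dagger x\in Y_m$. Then $A^*y=S_{n,m}^*x$, while $P_nA^*y=A_{n,m}^*y$ is an orthogonal projection of $x$. Thus \eqref{angle} gives \eqref{upper}.

If $h=O(k^2)$ along a path, then $\|S_{n,m}\|$ is bounded by \eqref{upper}. Convergence follows from \eqref{quasiopt}, \eqref{dist} and (D3). Otherwise $h/H^2=\min\{1/h,h/k^2\}$ is unbounded along the path. By \eqref{lower} and the uniform boundedness principle, $x_{n,m}$ is then unbounded for some $\xd$.
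\end{proof}

\subsection{Conditions for local convergence}\label{seclocal}
The uniform boundedness principle does not identify the solutions for which the method fails. We now show that a further logarithmic factor in the mesh relation makes it fail for all solutions that satisfy \eqref{jet}, and that this factor is needed.

\begin{theorem}\label{thlocal}
Let $\Omega$ have a corner and let Assumptions~\ref{assD} and~\ref{assK} hold.
\begin{itemize}
\item[(a)] Let $\xd$ satisfy \eqref{jet}. Then, for small $H$,
\begin{equation}\label{locallower}
1+\|x_{n,m}\|\ge c_{\xd}\,h_n^{l+d/2}\exp(c_lh_n/H^2) .
\end{equation}
There is a $C_l$ such that $\|x_{n,m}\|\to\infty$ along every path with $h_n\ge C_lk_m^2|\log k_m|$. Along every path with $k_m=O(h_n)$, in particular for $m=\infty$,
\[ \liminf h_n\log\|x_{n,m}\|>0 . \]
\item[(b)] Let $\beta>0$. Suppose that the zero extension of $\xd$ lies in the Sobolev space $H^\beta(\R^d)$ and that $\|(I-P_n)\xd\|=O(h_n^\beta)$. There is a $c_\beta>0$ such that $x_{n,m}\to\xd$ along every path with $h_n\le c_\beta k_m^2|\log k_m|$.
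\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lemres} and Proposition~\ref{propcorner}(b) give \eqref{locallower}. If $k=O(h)$, its exponent is at least a positive multiple of $1/h$. This also covers the pairs with $h\ge k$ on an arbitrary path. If $C_lk^2|\log k|\le h<k$ and $k$ is small, the right side of \eqref{locallower} is at least $c_{\xd}k^{2l+d-c_lC_l}$. It tends to infinity when $C_l>(2l+d)/c_l$.

In case (b), the estimates \eqref{quasiopt}, \eqref{dist} and \eqref{upper} give $\|\xd-x_{n,m}\|=O(k^{\beta-Cc_\beta})$. This tends to zero for small $c_\beta$.
\end{proof}

For the usual finite element spaces, every $\xd\in H^1(\Omega)$ satisfies the hypotheses of (b) with $\beta=1/4$. Both parts then apply to every analytic $\xd\notin\Pol_r$.

\begin{remark}
Let $\xd\notin\Pol_r$ be analytic near $\overline\Omega$. Then $\xd$ lies in no $X_n$ and $\|x_n\|\to\infty$, so that $\inf_n\|x_n-\xd\|>0$. Exact data are admissible at every noise level. Hence no parameter choice rule makes the projected least-squares method converge to $\xd$ as the noise level tends to zero. Source conditions do not help either, since every element of $R(A^*)$ is analytic near $\overline\Omega$.
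\end{remark}

\subsection{Operators of arbitrary smoothing order}
We now determine how much smoothing the projected least-squares method tolerates. Let $Y$ be any Hilbert space, and suppose that
\begin{equation}\label{link}
c\,\|\psi(|\cdot|)\hat x\|\le\|Ax\|\le C\,\|\psi(|\cdot|)\hat x\|,\qquad x\in X,
\end{equation}
with a nonincreasing function $\psi:[0,\infty)\to(0,\infty)$. No other regularity of $\psi$ is assumed. Put
\[ \mu(s):=\log\frac{\psi(s)}{\psi(2s)},\qquad\Phi(\tau):=\sup_{0\le s\le\tau}\min\{s,\mu(s)\} . \]

\begin{theorem}\label{thlink}
Let $\Omega$ have a corner, let Assumption~\ref{assD} and \eqref{link} hold, and let $h_{n+1}\ge\rho h_n$ for all $n$. Then
\[ 1+\max_{j\le n}\|S_j\|\ge c\exp\big(c\,\Phi(c/h_n)\big), \]
and for $\xd$ satisfying \eqref{jet},
\[ 1+\max_{j\le n}\|x_j\|\ge c_{\xd}\,h_n^{l+d/2}\exp\big(c_l\Phi(c/h_n)\big) . \]
If in addition $\psi(s)\ge ce^{-Cs}$, then \eqref{natterer} holds at level $n$ with $M=C\exp(C\Phi(C/h_n))$, and hence $\|S_n\|\le1+M$.
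\end{theorem}
\begin{proof}
Testing \eqref{app} with Schwartz functions gives $\||\xi|^{-p}(\hat x-\hat u)\|\le(Ch)^p\|x\|$. We use this for $|\xi|\le1/h$ and the bound $\|x-u\|\le C^p\|x\|$ elsewhere. Thus, for $1\le p\le c_0/h$, the function $u$ of Lemma~\ref{lemapp} satisfies
\begin{equation}\label{apppsi}
\|A(x-u)\|\le(Ch)^p\sup_{s\le1/h}s^p\psi(s)\,\|x\| .
\end{equation}

We begin with the upper bound. Let $\tau=K/h$, with $K$ from Lemma~\ref{leminv} for $l=r$. Then $\|A_n^\dagger\|\le C/\psi(\tau)$. Let $p$ be the least positive integer with $\mu\le p\log2$ on $[0,\tau]$. Since $\mu(s)\le C(1+s)$, we have $p\le C(1+\Phi(\tau))$. Repeated doubling gives $s^p\psi(s)\le(2\tau)^p\psi(\tau)$ for $s\le\tau$. If $p\le c_0/h$, then \eqref{apppsi} yields \eqref{natterer} with $M=C^p$. If $p>c_0/h$, the choice $u=0$ does the same, because $1/\psi(\tau)\le Ce^{C/h}\le C^p$.

For the lower bounds we select a suitable level $j\le n$. Let $\eps\in(0,1)$ and $0<\theta<\min\{1/2,h_1,c_0\eps\}$ be constants to be fixed below. Put $L=2/(\theta\rho)$ and $\Phi_n=\Phi(1/(Lh_n))$. We may assume that $\Phi_n$ is large, since bounded values are covered by decreasing the prefactors. Choose $s_0\le1/(Lh_n)$ with $\min\{s_0,\mu(s_0)\}\ge\Phi_n/2$, and put $p=\lfloor\Phi_n/(2\log L)\rfloor$. Then
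\[ p\le s_0,\qquad\psi(2s_0)\le L^{-p}\psi(s_0) . \]
The function $s^p\psi(s)$ is therefore at most $s_0^p\psi(s_0)$ on $[2s_0,Ls_0]$. It is at most $\psi(0)$ on $[0,1]$. Hence there is an $s_1\in[1,2s_0]$ with
\[ \sup_{s\le Ls_0}s^p\psi(s)\le\frac{2\psi(0)}{\psi(1)}\,s_1^p\psi(s_1) . \]
Put $\sigma=\max\{s_1,\eps p\}\le2s_0$. Since $h_n\sigma\le\theta<h_1\sigma$, there is a $j\le n$ with $\theta\rho<h_j\sigma\le\theta$. It satisfies $1/h_j\le Ls_0$ and $ph_j\le c_0$.

For $f=x-S_jx$, the minimizing property and \eqref{apppsi} give
\[ \psi(s_1)\|\hat f\|_{L^2(B_{s_1})}\le C\|Af\|\le(Ch_js_1)^p\psi(s_1)\|x\| . \]
If $\sigma>s_1$, we apply Lemma~\ref{lemext} with $\lambda=\sigma/s_1\le p$. In either case,
\[ \|\hat f\|_{L^2(B_\sigma)}\le(C\theta)^p\|x\|+(C\eps)^p\|f\| , \]
with $C$ independent of $\eps$ and $\theta$. Fix these constants so that $C\eps,C\theta\le1/e$. Then \eqref{small} holds at level $j$ with $N=p$. Since $\sigma h_j>\theta\rho$ and $h_n\le h_j\le c_0/p$, Proposition~\ref{propcorner} gives both lower bounds.
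\end{proof}

\begin{corollary}\label{corlink}
Let $\Omega$ have a corner, let Assumption~\ref{assD} and \eqref{link} hold, and let $h_{n+1}\ge\rho h_n$.
\begin{itemize}
\item[(a)] Global convergence of $x_n$, Natterer's condition, and $\inf_s\psi(2s)/\psi(s)>0$ are equivalent.
\item[(b)] If $\Phi(\tau)=o(\log\tau)$, then $x_n\to\xd$ whenever $\|(I-P_n)\xd\|=O(h_n^\beta)$ for some $\beta>0$.
\item[(c)] If $\limsup_{\tau\to\infty}\Phi(\tau)/\log\tau=\infty$, then $x_n$ is unbounded for every $\xd$ satisfying \eqref{jet}.
\end{itemize}
\end{corollary}
\begin{proof}
The function $\mu$ is locally bounded, so $\Phi$ is bounded exactly when $\mu$ is. If $\Phi(\tau)=o(\log\tau)$, then summing $\mu$ over dyadic points gives $\log(1/\psi(s))=O(\log^2s)$, so the upper bound of Theorem~\ref{thlink} applies. The assertions now follow from that theorem, \eqref{quasiopt}, and the uniform boundedness principle. In (c), $h_{n+1}\ge\rho h_n$ ensures that $\Phi(c/h_n)/|\log h_n|$ is unbounded.
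\end{proof}

For $\psi(s)=\exp(-\log^\alpha(e+s))$ we thus have global convergence exactly when $\alpha\le1$. Part (b) applies for $1<\alpha<2$, and part (c) for $\alpha>2$.

\section{Examples}\label{sec4}
\begin{proposition}\label{propex}
Assumption~\ref{assK} holds for the following kernels.
\begin{itemize}
\item[(i)] $e^{-b|s-t|^2}$ with $b>0$, $e^{-s\cdot t}$, and $e^{\pm is\cdot t}$, for arbitrary bounded Lipschitz domains $\Omega,\Sigma\subset\R^d$. Here $a=1/2$.
\item[(ii)] $1/(1+(s-t)^2)$ on bounded intervals, and $1/(s-t)$ on bounded intervals with disjoint closures. Here $a=0$.
\end{itemize}
\end{proposition}
\begin{proof}
Condition (K1) follows from Cauchy's estimates, in case (i) on polydiscs of radius $\sqrt p$. Up to sign, the adjoints have kernels of the same form, so it suffices to prove (K2) for $A$. Let $\|x\|=1$ and $\eps=\|Ax\|$.

We use the classical H\"older stability of analytic continuation, a consequence of the two-constants theorem; cf.\ \cite{Jo}. If $F$ is holomorphic and $|F|\le1$ on a connected open set $D\subset\C^d$ containing $\overline\Sigma$, and $E\subset D$ is compact, then $\max_E|F|\le C\|F\|_{L^2(\Sigma)}^\gamma$. Here $C$ and $\gamma\in(0,1]$ do not depend on $F$.

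For the Laplace and Fourier kernels this immediately gives
\begin{equation}\label{holder}
\|\hat x\|_{L^2(B_1)}\le C\eps^\gamma .
\end{equation}
For the Gaussian, consider $F(s)=\int e^{2bs\cdot t-b|t|^2}x(t)\,dt$. It satisfies $|F(s)|\le Ce^{C|s|}$ on $\C^d$ and $|F|\le C\eps^\gamma$ on the complex unit ball. We may assume that $\Lambda=\log(1/\eps)$ is large. The three-circles theorem on complex lines, with radii $1,\Lambda^{1/2},\Lambda^{3/4}$, gives
\[ |F(s)|\le C\eps^{\gamma/3}e^{C\Lambda^{3/4}}\le C\eps^{\gamma/4},\qquad|s|\le\Lambda^{1/2} . \]
The convolution of $x$ with the Gaussian equals $e^{-b|s|^2}F(s)$ on $\R^d$, and its $L^2$ norm over $|s|>\Lambda^{1/2}$ is at most $C\eps^{b/2}$. Plancherel's theorem yields \eqref{holder} with a smaller $\gamma$.

In case (i), Lemma~\ref{lemext} with $B=B_1$, $\lambda=N$ and $p=\lceil C_1N\rceil$, for large $C_1$, turns \eqref{holder} into
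\begin{equation}\label{holderN}
\|\hat x\|_{L^2(B_N)}\le e^{C\omega(N)}\eps^\gamma+\tfrac12e^{-N} .
\end{equation}
In case (ii), $Ax$ is holomorphic off $\overline\Omega\pm i$ or off $\overline\Omega$, respectively. It is bounded by $C\eps^\gamma$ on a fixed contour that encircles only $\overline\Omega+i$ or $\overline\Omega$, respectively. Integrating $e^{i\xi z}Ax(z)$ over this contour gives $|\hat x(\xi)|\le Ce^{C|\xi|}\eps^\gamma$. So \eqref{holderN} holds here too.

Finally, $\eps^\gamma\le\delta+\delta^{1-1/\gamma}\eps$ for every $\delta>0$. The choice $\delta=\frac12e^{-N-C\omega(N)}$ in \eqref{holderN} gives (K2).
\end{proof}

For convolution equations with data on the whole space, divergence requires no stability hypothesis.

\begin{proposition}\label{propconv}
Let $\Omega$ have a corner and let Assumption~\ref{assD} hold. Let $Ax=g*x\in L^2(\R^d)$, where $0\ne g\in L^1(\R^d)$ and $|\hat g(\xi)|\le Ce^{-c|\xi|}$. If $\xd$ satisfies \eqref{jet}, then
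\[ \|x_n\|\ge\exp\big(c_l/(h_n\log^2h_n)\big)\qquad\text{for large }n . \]
\end{proposition}
\begin{proof}
The function $A^*y$ extends to $\R^d$ with $\|\nabla^pA^*y\|_{L^2(\R^d)}\le(Cp)^p\|y\|$. As in Lemma~\ref{lemres}, the error $f=\xd-x_n$ satisfies $\|Af\|\le e^{-c/h}\|\xd\|$ for small $h$. Since $|\hat g|\ge c$ on some ball $B$, we get $\|\hat f\|_{L^2(B)}\le Ce^{-c/h}\|\xd\|$. Apply Lemma~\ref{lemext} with $p=\lfloor\theta/(h|\log h|)\rfloor$ and $\lambda=\theta p$, where $\theta$ is a small constant. This gives \eqref{small} with $N=p$ and $\sigma=cp$. Proposition~\ref{propcorner}(b) finishes the proof.
\end{proof}

The next example shows that (K2) cannot be replaced by injectivity, or by a condition on the decay of the singular values.

\begin{example}
On $L^2(0,1)$ let $Ae_j=e^{-|j|}e_j$, where $e_j(t)=e^{2\pi ijt}$ and $j\in\mathbb Z$. The kernel is analytic. Let $X_n$ consist of the step functions on $n$ equal cells. The operators $A$ and $P_n$ leave invariant the closed span of the $e_j$ with $j$ in a fixed residue class modulo $n$. Represent the class by $j$ with $|j|\le n/2$. The part of $X_n$ in this subspace is spanned by $u=P_ne_j/\|P_ne_j\|$, and $|(u,e_j)|=\|P_ne_j\|\ge2/\pi$. On the subspace, the norm of $S_n$ is
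\[ \|A^*Au\|/\|Au\|^2\le e^{-|j|}/\|Au\|\le\pi/2 . \]
Hence the projected least-squares method converges globally.
\end{example}

Quasi-uniformity cannot be omitted either. The operator in the next theorem describes the backward heat equation on the line, for initial states supported in an interval. It falls under Proposition~\ref{propconv}. The comparison of Gaussians with weighted polynomials is familiar from interpolation; cf.\ \cite{PD}.

\begin{theorem}\label{thgraded}
Let $A:L^2(-1,1)\to L^2(\R)$ be the convolution with $e^{-bt^2}$, $b>0$. Let $X_n$ consist of the step functions on the $n$ cells between the $n+1$ Gauss--Lobatto--Legendre points. Then Natterer's condition holds, and $x_n\to\xd$ for all $\xd\in L^2(-1,1)$.
\end{theorem}
\begin{proof}
It suffices to consider large $n$. Put $g(t)=e^{-bt^2/2}$ and $V_n=g\Pol_{n-1}$. Polynomial interpolation $I_n$ at the Gauss--Lobatto--Legendre points satisfies $\|(I_nf)'\|\le C\|f'\|$ for $f\in H^1(-1,1)$, uniformly in $n$; see \cite{BM}. If $q\in\Pol_{n-1}$ and $f$ is a primitive of $P_nq$, then $I_nf$ is a primitive of $q$. Hence $\|q\|\le C\|P_nq\|$.

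The mesh width tends to zero, so $P_n\to I$ pointwise and $\|P_n(gq)-gP_nq\|=o(1)\|q\|$. Thus $\|v\|\le C\|P_nv\|$ on $V_n$. Since $\dim V_n=\dim X_n$, the adjoint map $\Pi_{V_n}:X_n\to V_n$ has a uniformly bounded inverse.

Put $m_j=(x,gt^j)$, $\gamma_j=(b^j/j!)^{1/2}$ and $\tau_j=2^{-j}\gamma_j$. The kernel of $A^*A$ is a constant multiple of $g(t)g(t')e^{btt'}$. Expanding the exponential, and using $j!/(j-i)!\ge(j/e)^i$, we get
\begin{equation}\label{moments}
\|Ax\|^2=\sqrt{\frac{\pi}{2b}}\sum_{j\ge0}\gamma_j^2|m_j|^2,\qquad\frac{\gamma_j}{\gamma_{j-i}}\le\Big(\frac{be}j\Big)^{i/2}\quad(1\le i\le j) .
\end{equation}

Let $x\perp V_n$ and $n\ge be$. Then $m_j=0$ for $j<n$. For $j=n+i$, the Chebyshev expansion $t^j=2^{-j}\sum_\nu\binom j\nu T_{|j-2\nu|}(t)$ and \eqref{moments} give
\[ \gamma_j|m_j|\le C\tau_n2^{-i}\sum_{\nu\le i/2}\Big(\frac{be}j\Big)^{i/2}\frac{j^\nu}{\nu!}\|x\|\le C\tau_n2^{-i}\|x\| . \]
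Therefore $\|Ax\|\le C\tau_n\|x\|$ on $V_n^\perp$.

Now let $x$ be arbitrary. The coefficient of $t^{j-2\nu}$ in the orthonormal Legendre polynomial $L_j$ has modulus
\[ \sqrt{j+1/2}\;2^{-j}\binom j\nu\binom{2j-2\nu}j\le C2^j\frac{j^\nu}{\nu!} . \]
By \eqref{moments}, $|(x,gL_j)|\le C\tau_j^{-1}\|Ax\|$. The functions $gL_j$ form a Riesz basis, and $\tau_{j+1}/\tau_j\to0$. Hence $\|\Pi_{V_n}x\|\le C\tau_n^{-1}\|Ax\|$. Applied to $x\in X_n$, this gives $\|A_n^\dagger\|\le C/\tau_n$.

Given $x$, choose $u\in X_n$ with $x-u\perp V_n$ and $\|u\|\le C\|x\|$. The last two paragraphs show that it satisfies \eqref{natterer} with $M$ independent of $n$.
\end{proof}

\section{Conclusion}\label{sec5}
For analytic kernels with a matching stability estimate, and quasi-uniform finite elements on a domain with a corner, the uniform boundedness condition of \cite{Ki} reduces to the mesh condition $h=O(k^2)$. For analytic solutions outside $\Pol_r$ and the usual elements, the threshold has the order $k^2|\log k|$. In this setting, the divergence found by Seidman occurs for all such solutions under both the Galerkin and the least-squares discretization.

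Some cases remain open. Our local divergence result says nothing about solutions whose Taylor series at every corner is a polynomial of degree at most $r$, such as compactly supported ones. The lower bounds have not been proved for domains without a corner. We have also constructed a convergent graded mesh only for the Gaussian kernel.

\end{document}
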